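# Just below Kemeny: Exact polynomial-time rank aggregation into a fixed number of buckets for every tie penalty under one half

Claude

*Autonomous unpublished manuscript*

## Abstract

Many decisions require a set of rankings to be merged into a few ordered tiers, or buckets. Under the generalized Kendall-tau distance, the outcome depends on a penalty $p$ for pairs that are tied in only one of two rankings. The choice $p=1/2$ gives Kemeny aggregation, which is NP-hard already for three buckets. This work proves that Kemeny aggregation lies exactly on the boundary of tractability. For every fixed rational $p\in(0,1/2)$ and every fixed $k$, a deterministic polynomial-time algorithm lists all optimal rankings with at most $k$ buckets. The inputs may be any number of complete rankings, with or without ties. The exponent of the running time is $k^2/\min\{2p,1-2p\}$, up to logarithmic factors. For $k\ge3$ and $39/80\le p<1/2$, it is optimal up to those factors under the Exponential Time Hypothesis. Both restrictions are needed: the problem is NP-hard when $p\ge1/2$ and $k\ge3$, and it is NP-hard for every $p>0$ when the number of buckets is unrestricted. Polynomial solvability extends to pair-dependent penalties bounded away from $0$ and $1/2$.

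**Keywords:** Rank aggregation; Kemeny aggregation; Generalized Kendall-tau distance; Bucket orders; Exact algorithms; Computational social choice

## 1. Introduction

Rank aggregation turns the conflicting opinions of several judges into one collective ordering. Often that ordering must consist of a few classes of tied items, called *buckets*. A hiring committee may sort applicants into strong, borderline and unsuitable ones [1], and similar requirements arise with award levels, rating scales and tiered university rankings [2,3].

The classical distance-based method is Kemeny aggregation (KEM-AGG), which minimizes the total Kemeny-Snell distance [4] to the inputs. It is NP-hard [5], even for three judges [6,7]. Fagin et al. [8] placed the Kemeny-Snell distance in a family $K^{(p)}$, in which a reversed pair costs $1$ and a pair tied in only one ranking costs $p$. Akbari and Escobedo [9] introduced the associated problem, RANK-AGG($p$), and supplied integer programming formulations, a heuristic and a Condorcet-type partitioning scheme. They also pointed out how little is known about the consequences of choosing one penalty over another. Their NP-hardness theorem rests on the single value $p=1/2$, which gives KEM-AGG. This leaves open whether another penalty can make exact aggregation tractable.

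Limiting the number of buckets does not achieve this by itself. In the work closest to this one, Zwicker [1] studied a $k$-bucket version of Kemeny's rule, which on strict inputs corresponds to $p=1/2$. He proved it NP-hard for every $k\ge3$, and polynomially solvable when $k=2$ or when the majority margins have no cyclic component. For general inputs, bucket-constrained problems have been attacked with branch and bound, integer programming and heuristics [2,3,10]. Sampling gives approximation schemes for related dense problems [11–13], but it does not give exact optima. We know of no earlier exact polynomial-time algorithm for arbitrary inputs with any $p>0$ and any $k\ge3$.

This paper gives such an algorithm for every $p<1/2$. Table 1 shows the resulting classification. Its bold entry is the main result. The hardness entries at $p=1/2$ are known [1,5], and the polynomial entries for two buckets follow from a standard minimum cut argument.

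**Table 1.** Complexity of RANK-AGG($p$) for fixed rational $p$.

| Buckets allowed | $0<p<1/2$ | $p=1/2$ | $1/2<p\le1$ |
|---|---|---|---|
| At most $2$ | Polynomial | Polynomial | NP-hard |
| At most $k$, for fixed $k\ge3$ | **Polynomial** | NP-hard | NP-hard |
| Any number | NP-hard | NP-hard | NP-hard |

The reason for the threshold is as follows. When $p<1/2$, moving several items together from one bucket to another is cheaper than the sum of the separate moves, by an amount quadratic in their number. Hence few items of an optimal ranking can be nearly indifferent between two buckets. An entropy argument shows that there are only polynomially many well-separated rankings with this property. The algorithm therefore keeps a short list of rankings that has a member near every optimum, and it repeatedly halves the distance.

Several ingredients have precedents. The scarcity of nearly indifferent items is a worst-case analogue of pseudogap arguments in the physics of glasses [14]. Estimating costs from a sample with guessed labels is due to Arora et al. [11], and separating clear-cut items from doubtful ones follows Karpinski and Schudy [13]. The use of entropy to control correlations draws on [15,16], and inequality (7) below is a form of spectral independence [17]. What is new is the polynomial counting bound and its use for exact optimization.

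The contributions are the following.

- An exact polynomial-time algorithm for fixed $k$ and fixed $p\in(0,1/2)$ (Theorem 3).
- The same conclusion for every labeling problem with a fixed number of labels, bounded pair costs and uniformly positive attraction between all pairs (Theorem 2). This covers pair-dependent penalties bounded away from $0$ and $1/2$, a variant raised in [9].
- A conditional lower bound that matches the exponent up to logarithmic factors when $k\ge3$ and $39/80\le p<1/2$ (Theorem 4).
- The complete classification in Table 1 (Theorem 5).

Section 2 fixes the notation. Section 3 proves the structural results, and Section 4 turns them into an algorithm. Section 5 examines how the complexity changes with the penalty. Section 6 closes with open questions.

## 2. Notation and preliminaries

We largely follow the notation of [9]. Write $[k]=\{1,\dots,k\}$. The item set is $\mathcal X=[n]$, and the inputs are complete rankings $\pi^1,\dots,\pi^m$. A ranking is an integer vector in which smaller entries are better and equal entries are tied. It is *strict* if it has no ties. Let $s_{ij}$ count the inputs that put $i$ ahead of $j$, and let $t_{ij}$ count those that tie $i$ and $j$.

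**Definition 1** (Fagin et al. [8]). For $\alpha,\beta\in\{-1,0,1\}$, let $\kappa_p(\alpha,\beta)$ be $0$ if $\alpha=\beta$, be $1$ if $\alpha=-\beta\ne0$, and be $p$ otherwise. The generalized Kendall-tau distance is
$$K^{(p)}(\pi,\pi')=\sum_{i<j}\kappa_p\big(\operatorname{sign}(\pi_i-\pi_j),\operatorname{sign}(\pi'_i-\pi'_j)\big).$$

**Definition 2.** RANK-AGG($p$) asks for a ranking $\pi$ minimizing $\sum_lK^{(p)}(\pi,\pi^l)$. In $k$-RANK-AGG($p$), where $k\ge2$, the minimum is taken over rankings with at most $k$ buckets.

A *labeling* is a vector $x\in[k]^n$. Labelings represent exactly the rankings with at most $k$ buckets. The Hamming distance between labelings is denoted by $\operatorname{dist}(x,y)$.

Entropy, mutual information and relative entropy, all with natural logarithms, are denoted by $S$, $I$ and $\mathrm{KL}$. We use the Gibbs inequality: for distributions $P,R$ on a finite set and any real function $\phi$,
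$$\mathbb E_P\phi\le \mathrm{KL}(P\|R)+\ln\mathbb E_Re^{\phi}.\tag{1}$$
Taking $R$ uniform and replacing $\phi$ by $-\phi$ gives $S(P)\le\mathbb E_P\phi+\ln\sum_ae^{-\phi(a)}$.

The Exponential Time Hypothesis (ETH) [18] is used only through the following standard consequence (see [19]).

**Fact 1.** *Under ETH, there are constants $\delta_0>0$ and $D_0$ such that, for every fixed $D\ge D_0$, no $O(N^{\delta_0D})$-time algorithm decides whether an $N$-vertex graph has a clique of size $D$.*

Indeed, ETH implies that 3-coloring a graph with $g$ vertices takes time $2^{\Omega(g)}$ [18]. Split its vertices into $D$ nearly equal groups, and join the compatible proper colorings of different groups. This gives an equivalent clique instance with $N\le D\,3^{\lceil g/D\rceil}$.

## 3. Bucket-constrained rank aggregation problem

Section 3.1 states the problem in terms of labelings. Section 3.2 derives a stability property of optimal solutions, and Section 3.3 counts the labelings that have it.

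### 3.1. Definition and formulation

Consider the problem of minimizing
$$F(x)=\sum_iu_i(x_i)+\sum_{i<j}f_{ij}(x_i,x_j),\qquad x\in[k]^n.$$
The assignment costs $u_i(a)$ are arbitrary rational numbers. The pair costs $f_{ij}(a,b)=f_{ji}(b,a)$ are rational numbers in $[0,1]$.

**Definition 3.** Let $\theta\in(0,1]$ be rational. An instance is *$\theta$-attractive* if, for all $i\ne j$ and all $a\ne b$,
$$f_{ij}(a,b)+f_{ij}(b,a)-f_{ij}(a,a)-f_{ij}(b,b)\ge\theta.\tag{2}$$
It is a *ranking instance* if
$$f_{ij}(a,b)=\frac1m\sum_{l=1}^m\kappa_p\big(\operatorname{sign}(\pi^l_i-\pi^l_j),\operatorname{sign}(a-b)\big).$$

Thus $k$-RANK-AGG($p$) consists of the ranking instances with $u=0$.

**Proposition 1.** *For $0<p<1/2$, every ranking instance is $\theta$-attractive with $\theta=\min\{2p,1-2p\}$. If the inputs are strict, one can take $\theta=1-2p$.*

**Proof.** The two strict orders of $i$ and $j$ cost $(s_{ji}+pt_{ij})/m$ and $(s_{ij}+pt_{ij})/m$. A tie costs $p(s_{ij}+s_{ji})/m$. The left side of (2) is therefore
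$$\frac{(1-2p)(s_{ij}+s_{ji})+2p\,t_{ij}}{m},\tag{3}$$
and $s_{ij}+s_{ji}+t_{ij}=m$. □

Throughout Sections 3 and 4, the instance is $\theta$-attractive and
$$\Gamma=2k^2/\theta .$$

### 3.2. Stability of optimal labelings

The *local cost* of giving label $a$ to item $i$ is
$$h_{ia}(x)=u_i(a)+\sum_{j\ne i}f_{ij}(a,x_j).$$
Because the pair costs lie in $[0,1]$,
$$|h_{ia}(x)-h_{ia}(y)|\le\operatorname{dist}(x,y).\tag{4}$$
Define the *slack* $\sigma_{ia}(x)=h_{ia}(x)-h_{ix_i}(x)$. It is the change in $F$ when $i$ alone is relabeled $a$. A *move* of $x$ is a pair $(i,a)$ with $a\ne x_i$.

**Definition 4.** A labeling is *$t$-stable* if, for each $r=1,\dots,n(k-1)$, the $r$-th smallest slack among its moves is at least $r/\Gamma-t$.

Stability can be tested by sorting the slacks.

**Lemma 1.** *Let $x^*$ be optimal. For every $\tau\ge0$, at most $\Gamma(\tau+1)$ moves of $x^*$ have slack at most $\tau$. In particular, $x^*$ is $1$-stable.*

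**Proof.** Fix $a\ne b$, and suppose that $r\ge1$ items have $x^*_i=a$ and $\sigma_{ib}(x^*)\le\tau$. Relabel all of them $b$. The change in $F$ is the sum of their slacks, minus the left side of (2) for each pair among them. By optimality,
$$0\le r\tau-\theta\binom r2,$$
so $r\le1+2\tau/\theta$. Summing over $(a,b)$ gives at most $k^2+\Gamma\tau\le\Gamma(\tau+1)$ moves. All slacks of $x^*$ are nonnegative, so we may take $\tau$ to be the $r$-th smallest one. This gives $\tau\ge r/\Gamma-1$. □

**Example 1.** Let the inputs be a strict ranking and its reverse. At $p=1/2$, all $k^n$ labelings are optimal and all slacks vanish. At any $p<1/2$, the only optimal ranking ties all items, and each of its moves has slack $(1/2-p)(n-1)$.

### 3.3. Counting stable labelings

Define the exponent
$$T=\begin{cases}100\,\Gamma(L+2)&\text{for ranking instances},\\ 5000\,\Gamma^2&\text{otherwise},\end{cases}$$
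where $L=\big(2\lceil\log_2(384\Gamma+1)\rceil+1\big)\big(2\lceil\log_2k\rceil+1\big)$.

Let $\mu$ be a distribution on labelings, with marginals $\mu_i$, and let $x,y$ be independent samples from $\mu$. Put
$$H=H(\mu)=\sum_iS(\mu_i),\qquad Q=\mathbb E\sum_i\sigma_{iy_i}(x).$$
For pair functions $\phi_{ij}$, write
$$Q_{ij}(\phi)=\mathbb E\big[\phi_{ij}(y_i,x_j)-\phi_{ij}(x_i,x_j)\big].$$
Since $x_i$ and $y_i$ have the same law, the assignment costs cancel in $Q$. Hence
$$Q=\sum_{i\ne j}Q_{ij}(f),\tag{5}$$
where the sum is over ordered pairs. The next two lemmas bound $Q$ from opposite sides. Stability makes it large, while weak dependence between the coordinates makes it small.

**Lemma 2.** *Let $t>0$. If $\mu$ is supported on $t$-stable labelings and $H\ge6\Gamma t$, then $Q\ge H^2/(12\Gamma)$.*

**Proof.** Put $\tau=H/(6\Gamma)\ge t$, and fix $x$ in the support. The entropy form of (1), together with $\sigma_{ix_i}(x)=0$ and $\ln(1+z)\le z$, gives
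$$S(\mu_i)\le\frac1\tau\sum_a\mu_i(a)\sigma_{ia}(x)+\sum_{a\ne x_i}e^{-\sigma_{ia}(x)/\tau}.$$
By stability, the last terms sum over $i$ to at most
$$\sum_{r\ge1}e^{(t-r/\Gamma)/\tau}\le e\,\Gamma\tau\le H/2 .$$
Summing over $i$ and averaging over $x$ gives $H\le Q/\tau+H/2$, as required. □

**Lemma 3.** *Suppose that $H>0$, and put $\gamma=2H/T$. Assume that every finitely valued random variable $W$, jointly distributed with $x$, satisfies*
$$\sum_iI(x_i;W)\le\gamma\,I(x;W).\tag{6}$$
*Then $Q<H^2/(12\Gamma)$.*

**Proof.** Let $c_i$ be a most likely value of $x_i$, and let $\varepsilon_i=\Pr(x_i\ne c_i)$. Then $\varepsilon_i\le-\ln\mu_i(c_i)\le S(\mu_i)$, so $\sum_i\varepsilon_i\le H$. For a pair function $\phi$, define
$$\tilde\phi_{ij}(a,b)=\phi_{ij}(a,b)-\phi_{ij}(a,c_j)-\phi_{ij}(c_i,b)+\phi_{ij}(c_i,c_j).$$
This vanishes when $a=c_i$ or $b=c_j$, and $Q_{ij}(\tilde\phi)=Q_{ij}(\phi)$.

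*Case 1: general instances.* Let $\lambda=1/(96\Gamma)$ and $i\ne j$. Apply (1) to the function $-\lambda\tilde f_{ij}$, with $P$ the law of $(x_i,x_j)$ and $R=\mu_i\otimes\mu_j$. Since $|\tilde f_{ij}|\le2$ and $e^z\le1+z+z^2$ for $|z|\le1$,
$$\lambda Q_{ij}(f)\le I(x_i;x_j)+4\lambda^2\varepsilon_i\varepsilon_j .$$
Taking $W=x_j$ in (6) and summing over $j$ gives $\sum_{i\ne j}I(x_i;x_j)\le\gamma H$. Therefore
$$Q\le\frac{\gamma H}{\lambda}+4\lambda H^2=\Big(\frac{192}{5000}+\frac1{24}\Big)\frac{H^2}{\Gamma}<\frac{H^2}{12\Gamma}.$$

*Case 2: ranking instances.* We first show that every sum $Z=\sum_iZ_i$, in which $Z_i$ is a function of $x_i$, satisfies
$$\operatorname{Var}Z\le\gamma\sum_i\operatorname{Var}Z_i.\tag{7}$$
For small $\eta$, let $W\in\{-1,1\}$ have $\Pr(W=1\mid x)=(1+\eta(Z-\mathbb EZ))/2$. Then $W$ is uniform. The binary entropy at $(1+z)/2$ is $\ln2-z^2/2+O(z^4)$, so
$$I(x;W)=\tfrac{\eta^2}2\operatorname{Var}Z+O(\eta^4),\qquad I(x_i;W)=\tfrac{\eta^2}2\operatorname{Var}\mathbb E[Z\mid x_i]+O(\eta^4).$$
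Letting $\eta\to0$ in (6) gives $\sum_i\operatorname{Var}\mathbb E[Z\mid x_i]\le\gamma\operatorname{Var}Z$. By the Cauchy-Schwarz inequality,
$$\operatorname{Var}Z=\sum_i\operatorname{Cov}\big(Z_i,\mathbb E[Z\mid x_i]\big)\le\Big(\sum_i\operatorname{Var}Z_i\Big)^{1/2}(\gamma\operatorname{Var}Z)^{1/2},$$
which proves (7).

Expression (5) is linear in $f$. It thus suffices to bound $\sum_{i\ne j}Q_{ij}(\phi)$ for the pair costs $\phi$ of a single input ranking $\pi$. We split $\phi$ into a coarse part and a remainder.

Give item $i$ the mass $\varepsilon_i$, and put $\delta=1/(192\Gamma)$. Scan the buckets of $\pi$ in order. Add each one to the current group if the mass of that group then stays at most $\delta H$, and otherwise start a new group with it. Two consecutive groups have total mass above $\delta H$, so there are at most $2/\delta+1=384\Gamma+1$ groups. Each group is a single bucket or has mass at most $\delta H$. Let $\bar\pi_i$ be the index of the group containing $i$. For all $i,j$, including $i=j$, put
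$$\bar\phi_{ij}(a,b)=\kappa_p\big(\operatorname{sign}(\bar\pi_i-\bar\pi_j),\operatorname{sign}(a-b)\big).$$

The remainder $\psi=\phi-\bar\phi$ vanishes unless $i$ and $j$ share a group of mass $w\le\delta H$. For such a group, let $Z$ count its items with $x_i\ne c_i$. Then $\mathbb EZ=w$, and $\operatorname{Var}Z\le\gamma w$ by (7). Since $|\tilde\psi|\le4$,
$$Q_{ij}(\psi)\le4\varepsilon_i\varepsilon_j+4\Pr(x_i\ne c_i,\ x_j\ne c_j).$$
The group therefore contributes at most $4w^2+4\mathbb EZ^2\le8w^2+4\gamma w$. Summing over groups,
$$\sum_{i\ne j}Q_{ij}(\psi)\le8\delta H^2+4\gamma H.\tag{8}$$

For the coarse part, call a zero-one matrix a *block matrix* if its support is a union of rectangles $R\times R'$ with pairwise disjoint row sets and pairwise disjoint column sets. On $\{0,\dots,2^\ell-1\}$, equality is a block matrix. Each of the relations $<$ and $>$ is a sum of $\ell$ block matrices, one for each position at which two binary expansions can first differ. Tensor products of block matrices are block matrices. Hence $\bar\phi$, viewed as a matrix indexed by $\mathcal X\times[k]$, is a combination of at most $L$ block matrices with coefficients in $[0,1]$.

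For $R\subseteq\mathcal X\times[k]$, let $Z_R=|\{i:(i,x_i)\in R\}|$. A rectangle $R\times R'$ contributes
$$-\operatorname{Cov}(Z_R,Z_{R'})\le\tfrac12\big(\operatorname{Var}Z_R+\operatorname{Var}Z_{R'}\big)$$
to the sum of $Q_{ij}$ over all $i,j$, diagonal included. For pairwise disjoint sets $R$, inequality (7) gives
$$\sum_R\operatorname{Var}Z_R\le\gamma\sum_i\sum_R\operatorname{Var}\mathbb 1_{(i,x_i)\in R}\le2\gamma\sum_i\varepsilon_i\le2\gamma H.$$
In the middle step, the set containing $(i,c_i)$ contributes at most $\varepsilon_i$, and so do all other sets together. Each block matrix thus contributes at most $2\gamma H$. The diagonal terms $Q_{ii}(\bar\phi)=p\Pr(x_i\ne y_i)$ are nonnegative, so
$$\sum_{i\ne j}Q_{ij}(\bar\phi)\le2L\gamma H.$$
Adding (8), we obtain
$$Q\le\Big(8\delta+\frac{4(L+2)}{T}\Big)H^2=\Big(\frac1{24}+\frac1{25}\Big)\frac{H^2}{\Gamma}<\frac{H^2}{12\Gamma}.\qquad\square$$

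**Theorem 1.** *Let $t\ge1$, and let $\mathcal F$ be a set of $t$-stable labelings whose pairwise distances are at least $12\Gamma t$. Then $|\mathcal F|\le4(n+1)^{2T}$.*

**Proof.** Assume that $\mathcal F\ne\emptyset$, and put $H_0=6\Gamma t$. By compactness, some distribution $\mu$ on $\mathcal F$ maximizes
$$\Psi(\mu)=S(\mu)-T\ln\big(H_0+H(\mu)\big).$$
We claim that $H=H(\mu)<H_0$. Suppose otherwise. Let $W$ be finitely valued and jointly distributed with $x\sim\mu$. Let $\mu^W$ be the conditional law of $x$ given $W$, and put $\bar H=\mathbb EH(\mu^W)$. Maximality and Jensen's inequality give
$$\Psi(\mu)\ge\mathbb E\Psi(\mu^W)\ge\mathbb ES(\mu^W)-T\ln(H_0+\bar H).$$
Now $S(\mu)-\mathbb ES(\mu^W)=I(x;W)$ and $H-\bar H=\sum_iI(x_i;W)$. Consequently,
$$I(x;W)\ge T\ln\frac{H_0+H}{H_0+\bar H}\ge T\,\frac{H-\bar H}{H_0+H}\ge\frac T{2H}\sum_iI(x_i;W).$$
This is (6), so Lemmas 2 and 3 contradict each other. The claim follows.

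For independent $x,y\sim\mu$,
$$\mathbb E\operatorname{dist}(x,y)=\sum_{i,a}\mu_i(a)\big(1-\mu_i(a)\big)\le H<H_0 .$$
Distinct members of $\mathcal F$ are at distance at least $2H_0$, so $\Pr(x=y)\ge1/2$. Some labeling therefore has probability at least $1/2$, which implies $S(\mu)\le\ln2+\frac12\ln|\mathcal F|$. Comparing $\mu$ with the uniform distribution on $\mathcal F$ gives
$$\ln|\mathcal F|-T\ln(H_0+n\ln k)\le\Psi(\mu)\le\ln2+\tfrac12\ln|\mathcal F|-T\ln H_0 .$$
Since $H_0\ge\ln k$, the bound follows. □

## 4. Exact solution method

Section 4.1 shows how to get closer to an unknown optimum by branching. Repeating that step alone would create superpolynomially many branches. Section 4.2 uses Theorem 1 to prune them.

### 4.1. Refining an approximate labeling

Given a labeling $x$ and a radius $d\ge1$, let $\hat x_i$ be a label minimizing $h_{ia}(x)$. Let $U(x,d)$ be the set of items $i$ for which at least two labels $a$ satisfy $h_{ia}(x)\le h_{i\hat x_i}(x)+2d$.

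**Lemma 4.** *If $x^*$ is optimal and $\operatorname{dist}(x,x^*)\le d$, then $x^*$ agrees with $\hat x$ outside $U(x,d)$, and $|U(x,d)|\le5\Gamma d$.*

**Proof.** The label $x_i^*$ minimizes $h_{ia}(x^*)$. By (4), $h_{ix_i^*}(x)\le h_{i\hat x_i}(x)+2d$, which proves the first assertion. If $i\in U(x,d)$, some $a\ne x^*_i$ has $h_{ia}(x)\le h_{ix_i^*}(x)+2d$. Then $\sigma_{ia}(x^*)\le4d$ by (4). Lemma 1 gives $|U(x,d)|\le\Gamma(4d+1)\le5\Gamma d$. □

**Lemma 5.** *Let $d\ge1200\Gamma^2$, $\rho=d/(300\Gamma)$ and $\nu=\lceil128000\,k\Gamma^5(300\Gamma)^3\rceil$. From $x$ and $d$ one can compute a list $\mathcal C(x,d)$ of at most $4n^2k^\nu$ labelings, in polynomial time per labeling, with the following property. For every optimal $x^*$ with $\operatorname{dist}(x,x^*)\le d$, the list contains an $11\rho$-stable labeling within distance $\rho$ of $x^*$.*

**Proof.** Fix such an $x^*$. We first generate labelings $y$, one of which is within distance $\rho$ of $x^*$, and then repair them. Every $y$ agrees with $\hat x$ outside $U=U(x,d)$.

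If $|U|\le\nu$, generate all such labelings. Otherwise choose a prime $P$ with $|U|\le P\le2|U|$. Pad $U$ with dummy items and identify the padded set with $\mathbb Z_P$. For each $(\alpha,\beta)\in\mathbb Z_P^2$, put $j_\ell=\alpha+\ell\beta$ for $\ell\in[\nu]$. For each $(b_1,\dots,b_\nu)\in[k]^\nu$, compute
$$g_{ia}=u_i(a)+\sum_{j\in\mathcal X\setminus U}f_{ij}(a,\hat x_j)+\frac P\nu\sum_{\ell=1}^\nu f_{ij_\ell}(a,b_\ell)\qquad(i\in U,\ a\in[k]).$$
Terms in which $j_\ell$ is a dummy or equals $i$ are read as zero. Generate $y$ by choosing $y_i$ to minimize $g_{ia}$ for each $i\in U$.

Suppose that $(\alpha,\beta)$ is uniform and that $b_\ell=x^*_{j_\ell}$ whenever $j_\ell$ is a real item. The $j_\ell$ are uniform and pairwise independent [20]. Hence $g_{ia}$ has mean $h_{ia}(x^*)$ and variance at most $P^2/\nu$. One of the enumerated choices therefore satisfies
$$\sum_{i\in U}\sum_a\big(g_{ia}-h_{ia}(x^*)\big)^2\le kP^3/\nu .$$
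For this choice, put $\tau=\rho/(8\Gamma)$. If $y_i\ne x_i^*$, then either some $g_{ia}$ has error above $\tau$, or $\sigma_{iy_i}(x^*)\le2\tau$. Using Lemma 1, $P\le10\Gamma d$ and $\rho\ge4\Gamma$, we get
$$\operatorname{dist}(y,x^*)\le\frac{kP^3}{\nu\tau^2}+\Gamma(2\tau+1)\le\frac\rho2+\frac\rho2=\rho .$$

Next, turn each generated $y$ into a labeling $z$. Keep $z_i=y_i$ if $h_{iy_i}(y)\le\min_ah_{ia}(y)+2\rho$, and otherwise let $z_i$ minimize $h_{ia}(y)$. These labelings $z$ form $\mathcal C(x,d)$.

Suppose that $\operatorname{dist}(y,x^*)\le\rho$. By (4), no item with $y_i=x^*_i$ is changed, so $\operatorname{dist}(z,x^*)\le\rho$. Also by (4), $\sigma_{iz_i}(x^*)\le4\rho$ for every $i$, and
$$\sigma_{ia}(z)\ge\sigma_{ia}(x^*)-\sigma_{iz_i}(x^*)-2\rho .$$
Match the move $(i,a)$ of $z$ with the move $(i,a)$ of $x^*$ if $a\ne x_i^*$, and with the move $(i,z_i)$ of $x^*$ if $a=x_i^*$. This is a bijection. Under it, each slack of $z$ is at least the matched slack of $x^*$ minus $10\rho$. Since $x^*$ is $1$-stable and $\rho\ge1$, the labeling $z$ is $11\rho$-stable. □

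### 4.2. The refine-and-prune algorithm

**Algorithm 1:** Refine and prune.

*Input:* a $\theta$-attractive instance. *Output:* all optimal labelings.

1. Set $d:=n$ and $\mathcal F:=\{(1,\dots,1)\}$.
2. While $d\ge1200\Gamma^2$:
   - Set $\rho:=d/(300\Gamma)$ and $\mathcal F':=\emptyset$.
   - For each $x\in\mathcal F$ and each $z\in\mathcal C(x,d)$, add $z$ to $\mathcal F'$ if it is $11\rho$-stable and is at distance at least $132\Gamma\rho$ from every current member of $\mathcal F'$.
   - Set $\mathcal F:=\mathcal F'$ and $d:=d/2$.
3. For each $x\in\mathcal F$ with $|U(x,d)|\le5\Gamma d$, evaluate all labelings that agree with $\hat x$ outside $U(x,d)$.
4. Return the evaluated labelings of least cost.

**Theorem 2.** *Algorithm 1 returns all optimal labelings of a $\theta$-attractive instance. Its running time is $2^{(k/\theta)^{O(1)}}n^{O(T)}$ times a fixed polynomial in the input length. In particular, it is polynomial for fixed $k$ and $\theta$.*

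**Proof.** We show that every optimum stays within distance $d$ of a member of $\mathcal F$. This holds initially. Suppose that it holds at the start of an iteration, and let $x^*$ be optimal. By Lemma 5, the algorithm examines an $11\rho$-stable labeling $z$ within distance $\rho$ of $x^*$. Either $z$ is added, or it is within distance $132\Gamma\rho$ of a member of $\mathcal F'$. In both cases $x^*$ is within distance $133\Gamma\rho\le d/2$ of a member of $\mathcal F'$, as required. By Lemma 4, Step 3 then evaluates every optimum.

Theorem 1, with $t=11\rho$, shows that $|\mathcal F'|\le4(n+1)^{2T}$ at all times. There are $O(\log n)$ iterations. Each examines at most $4n^2k^\nu|\mathcal F|$ candidates and compares them with the members of $\mathcal F'$. In Step 3 we have $d<1200\Gamma^2$, so each $x$ gives at most $k^{6000\Gamma^3}$ labelings. Both $\nu$ and $\Gamma$ are polynomial in $k/\theta$. □

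The main result now follows.

**Theorem 3.** *Let $k\ge2$, let $p\in(0,1/2)$ be rational, and put $\theta=\min\{2p,1-2p\}$. All optimal solutions of $k$-RANK-AGG($p$) can be listed deterministically in time*
$$2^{(k/\theta)^{O(1)}}\;n^{O\left(\frac{k^2}{\theta}\,\log k\,\log\frac k\theta\right)}$$
*times a fixed polynomial in the input length. The same holds if exactly $k$ nonempty buckets are required. For strict inputs, one can take $\theta=1-2p$.*

**Proof.** Combine Proposition 1 with Theorem 2, noting that $T=O(\Gamma\log\Gamma\log k)$ for ranking instances. To require $k$ nonempty buckets, try every sequence of distinct items $i_1,\dots,i_k$. Force $i_a$ into bucket $a$ by setting $u_{i_a}(b)=n^2$ for $b\ne a$, with all other assignment costs zero. Keep the best solutions found. The extra factor $n^k$ is absorbed in the bound. □

**Corollary 1.** *Fix $k$ and a rational $\delta\in(0,1/4]$. Aggregation into at most $k$ buckets remains polynomially solvable if each judge and item-pair has its own rational penalty in $[\delta,1/2-\delta]$. This holds even if the judges' complete pairwise comparisons are intransitive.*

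**Proof.** For each judge and pair, the left side of (2) is $2p'$ or $1-2p'$, where $p'$ is the relevant penalty. The average over the judges is thus $2\delta$-attractive, and Theorem 2 applies. □

Theorem 2 also covers the costs $f_{ij}(a,b)=c_{ij}\mathbb 1_{a\ne b}$ with $\theta/2\le c_{ij}\le1$ and arbitrary assignment costs. If zero weights are allowed, this class contains the NP-hard three-terminal cut problem [21].

## 5. Effect of the penalty parameter on complexity

This section shows that the restrictions in Theorem 3 are needed and that, near $p=1/2$, its exponent is almost optimal. It ends with two consequences for the choice of $p$.

### 5.1. Constructing input rankings

In Sections 5.1 and 5.2, the inputs are strict, $p\in(0,1/2]$ is rational, and $\omega=1-2p$. Let $w_{ij}=(s_{ij}-s_{ji})/m$ be the *margins*. The average distance from a ranking $x$ to the inputs is $\frac12\big(\binom n2-G_w(x)\big)$, where
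$$G_w(x)=\sum_{i<j}\big(w_{ij}\operatorname{sign}(x_j-x_i)+\omega\,\mathbb 1_{x_i=x_j}\big).$$
We therefore maximize the *gain* $G_w$.

We realize margins by a variant of McGarvey's construction [22]. Partition the items into components, and give each component a ranking, possibly with ties. The associated *elementary matrix* has entry $1$ at $(i,j)$ and $-1$ at $(j,i)$ whenever $i$ is ahead of $j$ in a common component. Its other entries are zero. It is the margin matrix of two strict rankings: the first concatenates the components and breaks ties arbitrarily, and the second reverses both the order of the components and the tie-breaking. The zero matrix is elementary, and so is the negative of an elementary matrix.

Say that $w$ has *weight at most $c$* if it is given as a nonnegative rational combination of elementary matrices with coefficient sum at most $c$. Every rational skew-symmetric $w$ has weight at most $\sum_{i<j}|w_{ij}|$. A matrix of weight at most $1$ is the margin matrix of a collection of strict rankings, whose number is twice a common denominator of the coefficients.

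**Lemma 6.** *Let $\omega<\beta<1$ with $\beta$ rational. Let $w$ be a matrix of weight at most $(1-\beta)/2$ on $n_0$ items, and let $B_i(a)$ be rational bonuses. One can construct strict input rankings, on a larger item set, whose maximum gain over rankings with at most $k$ buckets is a known constant plus*
$$\max_{x\in[k]^{n_0}}\Big(G_w(x)+\sum_iB_i(x_i)\Big).\tag{9}$$
*If $\omega>0$, this is also the maximum gain over all rankings. The construction takes time polynomial in $n_0$, $k$, $\max|B_i(a)|$ and a common denominator of all the data.*

**Proof.** Define $z_{i1}=0$ and $z_{i,a+1}=B_i(a)-B_i(a+1)-z_{ia}$, and put $Z=\sum_{i,a}|z_{ia}|$. Let $M$ be the least integer that exceeds $2Z/(1-\beta)$, $4n_0k/(\beta-\omega)$ and, if $\omega>0$, also $2(Z+n_0^2)/\omega$.

Add blocks $A_1,\dots,A_k$ of $M$ new items each, called *anchors*. Margins inside a block are zero. For $a<b$, an item of $A_a$ has margin $\beta$ over an item of $A_b$. An original item $i$ has margin $z_{ia}/M$ over an item of $A_a$. The total weight is at most $(1-\beta)/2+\beta+Z/M\le1$, so these margins can be realized within the stated time.

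Some optimal ranking ties all anchors within each block. Indeed, the anchors of a block have the same margins against all outside items. Moving them all to the position of the one with the largest gain against outside items cannot reduce the total gain, because $\omega\ge0$. It also creates no new bucket.

Such an optimum puts the blocks in the strict order $A_1,\dots,A_k$. This order maximizes the gain of every anchor pair, and any other arrangement of intact blocks loses at least $(\beta-\omega)M^2$. There are at most $2n_0kM$ remaining pairs, each with gain in $[-1,1]$, so they cannot make up the loss.

If at most $k$ buckets are allowed, every original item is now tied with a block. The same is true for unrestricted rankings when $\omega>0$. Otherwise at least $\omega M$ is lost on ties between original items and anchors, while the other terms involving original items have total absolute value at most $Z+n_0^2$.

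Finally, an item $i$ tied with $A_a$ gains $\omega M+\sum_bz_{ib}\operatorname{sign}(b-a)$ against the anchors. When $a$ increases by one, this falls by $z_{ia}+z_{i,a+1}=B_i(a)-B_i(a+1)$. It therefore equals $B_i(a)$ plus a known constant. □

We apply Lemma 6 as follows. Large negative bonuses, of polynomial size, confine each item $i$ to a *list* of two buckets. Let $\xi_i\in\{0,1\}$ indicate the later one. The objective in (9) becomes a quadratic polynomial in $\xi$, and the remaining bonuses let us choose its linear part freely. Evaluating the four placements of $i$ and $j$ gives the coefficient of $\xi_i\xi_j$ shown in Table 2.

**Table 2.** Interaction between two items with lists of size two.

| List of $i$ | List of $j$ | Condition | Coefficient of $\xi_i\xi_j$ |
|---|---|---|---|
| $\{a,b\}$ | $\{a,b\}$ | $a<b$ | $2\omega$ |
| $\{a,b\}$ | $\{a,b'\}$ | $a<b<b'$ | $w_{ij}+\omega$ |
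| $\{a,b\}$ | $\{a',b\}$ | $a<a'<b$ | $w_{ij}+\omega$ |
| $\{a,b\}$ | $\{a',b'\}$ | $a<a'<b<b'$ | $2w_{ij}$ |
| $\{1,2\}$ | $\{2,3\}$ | | $w_{ij}-\omega$ |

For disjoint lists and $w_{ij}=0$, the coefficient is zero.

### 5.2. A lower bound on the exponent

**Lemma 7.** *Let $k\ge3$ and $q=\max\{1,\lfloor k/4\rfloor\}$. Let $r$ and $D$ be positive integers with $\omega r\le1/40$ and $D\le q^2r$. Deciding whether an $N$-vertex graph has a clique of size $D$ reduces to $k$-RANK-AGG($p$) with strict inputs, in time polynomial in $N$, $D$, $k$ and the denominator of $p$.*

**Proof.** Let $E(\ell,\ell')$ be the adjacency indicator of the graph on $[N]$, extended by zero when either argument is $0$. Put
$$e_{\ell\ell'}=E(\ell,\ell')-E(\ell-1,\ell')-E(\ell,\ell'-1)+E(\ell-1,\ell'-1).$$
Then $|e_{\ell\ell'}|\le2$ and $\sum_{\ell\le g,\ \ell'\le g'}e_{\ell\ell'}=E(g,g')$. Let $\alpha=1/20$ and $\epsilon=1/(100D^2N^2)$.

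Assign each $v\in[D]$ to a *cell* $(a,b)\in[q]^2$, with at most $r$ indices per cell. For each $v$, create items $X_{v\ell}$ and $Y_{v\ell}$ for $\ell\in[N]$, with indicators $\xi_{v\ell}$ and $\zeta_{v\ell}$. If $k\ge4$, their lists are $\{a,2q+b\}$ and $\{q+a,3q+b\}$, respectively. If $k=3$, their lists are $\{1,2\}$ and $\{2,3\}$.

First consider two $X$-items, or two $Y$-items. If their cells differ in exactly one coordinate, give the item with the larger coordinate margin $\omega$ over the other. In all other cases use margin zero. This requires one elementary matrix for the rows of cells and one for the columns, so it has weight at most $2\omega$. By Table 2, the coefficient of such a pair is $2\omega$ within a cell and zero otherwise.

Next, choose the margin of $X_{u\ell}$ over $Y_{v\ell'}$ so that their coefficient is
$$J=2\alpha\,\mathbb 1_{u=v}-2\omega\,\mathbb 1_{u,v\text{ share a cell}}+\epsilon\,e_{\ell\ell'}\mathbb 1_{u<v}.$$
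By Table 2, the required margin is $J/2$ if $k\ge4$ and $J+\omega$ if $k=3$. The first two terms of $J$ and the added constant each require one elementary matrix. The total weight of all margins is thus at most
$$2\omega+2\alpha+2\omega+\omega+\epsilon D^2N^2<3/8,$$
so Lemma 6 applies with $\beta=1/4$.

Write $\bar\xi_v=\sum_\ell\xi_{v\ell}$, $\bar\zeta_v=\sum_\ell\zeta_{v\ell}$ and $\Delta_v=\bar\xi_v-\bar\zeta_v$. Choose the linear terms so that the objective is, up to a constant, $\Phi+\epsilon\Phi'$, where
$$\Phi=\omega\sum_{\text{cells }C}\Big(\sum_{v\in C}\Delta_v\Big)^2+2\alpha\sum_v\bar\xi_v\bar\zeta_v-\alpha\sum_{v,\ell}(2\ell-1)(\xi_{v\ell}+\zeta_{v\ell}),$$
$$\Phi'=\sum_{u<v}\sum_{\ell,\ell'}e_{\ell\ell'}\,\xi_{u\ell}\zeta_{v\ell'}.$$

The number $\sum_\ell(2\ell-1)\xi_{v\ell}-\bar\xi_v^{\,2}$ is a nonnegative integer. It is zero exactly when the ones of $\xi_v$ form a prefix of $[N]$. The same holds for $\zeta_v$. Let $R$ be the sum of all these integers. By the Cauchy-Schwarz inequality,
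$$\Phi=\omega\sum_C\Big(\sum_{v\in C}\Delta_v\Big)^2-\alpha\sum_v\Delta_v^2-\alpha R\le-(\alpha-\omega r)\sum_v\Delta_v^2-\alpha R .$$
Call an assignment *regular* if, for each $v$, the ones of $\xi_v$ and $\zeta_v$ form the same prefix. Regular assignments have $\Phi=0$, and all others have $\Phi\le-1/40$. Since $|\epsilon\Phi'|\le1/100$ and the zero assignment has value zero, every optimum is regular.

For a regular assignment, $\Phi'=\sum_{u<v}E(\bar\xi_u,\bar\xi_v)$. This can reach $\binom D2$ exactly when the graph has a clique of size $D$. □

**Theorem 4.** *Assume ETH. There is a constant $c>0$ with the following property. Let $k\ge3$, let $p\in[39/80,1/2)$ be rational, and suppose that $ck^2/(1-2p)\ge1$. Then $k$-RANK-AGG($p$) cannot be solved in time $O\big((nm)^{ck^2/(1-2p)}\big)$, even for strict inputs.*

**Proof.** Here $0<\omega\le1/40$. Apply Lemma 7 with $r=\lfloor1/(40\omega)\rfloor$ and $D=q^2r$. Since $q\ge k/7$ and $r\ge1/(80\omega)$, we have $k^2/\omega\le3920D$. For fixed $k$ and $p$, both $nm$ and the construction time are $O(N^{c_0})$, where $c_0$ is an absolute constant.

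An algorithm with the stated running time would therefore detect cliques of size $D$ in time $O(N^{3920c_0cD})$, where $D\ge1/(3920c)$. If $c$ is small enough that $3920c_0c\le\delta_0$ and $1/(3920c)\ge D_0$, this contradicts Fact 1. □

In this range of $p$, we have $\theta=1-2p$. Thus Theorems 3 and 4 determine the exponent up to a factor $O(\log k\log(k/\theta))$.

### 5.3. The complete classification

**Theorem 5.** *Fix a rational $p\in(0,1]$ and an integer $k\ge2$.*

1. *$k$-RANK-AGG($p$) is polynomially solvable if $p<1/2$ or $(k,p)=(2,1/2)$. It is NP-hard in every other case.*
2. *RANK-AGG($p$), with no bound on the number of buckets, is NP-hard even for strict inputs.*

**Proof.** For part 1, Theorem 3 handles $p<1/2$. At $p=1/2$, expression (3) is still nonnegative. For $k=2$, this says that every pair cost is submodular, so a minimum cut solves the problem [23]. For $k\ge3$ and $p=1/2$, we have $\omega=0$, and Lemma 7 with $r=D$ is a polynomial reduction from Clique. This recovers the hardness found in [1].

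Now let $p>1/2$, and put $t_0=(2p-1)/(4p-1)\in(0,1/3]$. Given a graph on $\mathcal X$, choose $m=O(n^2)$ such that $m$ and $t_0m$ are positive even integers and $(1-t_0)m\ge n^2$. Include $t_0m-2$ rankings that tie all items. For each non-edge, include a ranking that ties only that pair, together with its reverse. Fill the remaining places with mutually reversed pairs of strict rankings.

Then $s_{ij}=s_{ji}=(m-t_{ij})/2$. Compared with a tie, separating $i$ and $j$ in either direction saves
$$p(m-t_{ij})-\frac{m-t_{ij}}2-pt_{ij}=\Big(2p-\frac12\Big)(t_0m-t_{ij}).$$
This equals $4p-1$ for an edge and $0$ for a non-edge. The instance is thus equivalent to Max-$k$-Cut. That problem is NP-hard for $k=2$, and it contains $k$-colorability for $k\ge3$ [24].

For part 2, first let $p\ge1/2$. With strict inputs, ordering a bucket in some way or in the reverse way costs $m/2\le pm$ per pair on average. Hence some optimum is strict, and the optimal value is the Kemeny score, which is NP-hard to compute [5].

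Finally, let $p<1/2$, and take a Max-Cut instance on $[N]$. Apply Lemma 6 with $2N$ blocks and $\beta=(1+\omega)/2$. Give vertex $i$ the list $\{i,N+i\}$. For $i<j$, put $w_{ij}=-\epsilon$ on edges and $w_{ij}=0$ otherwise, where $\epsilon=(1-\beta)/N^2$. The weight is at most $(1-\beta)/2$. Every pair falls under the fourth row of Table 2, so the linear terms can be chosen to make the objective a constant plus
$$\epsilon\sum_{\text{edges }ij}(\xi_i+\xi_j-2\xi_i\xi_j).$$
This is $\epsilon$ times the size of the cut. Since $\omega>0$, Lemma 6 applies to unrestricted rankings. □

### 5.4. Implications for the choice of penalty

Akbari and Escobedo [9] observed that the optimal value is a piecewise linear function of $p$. With a fixed number of buckets, this function can now be computed on any fixed closed subinterval of $(0,1/2)$. In addition, a Kemeny optimum can be found whenever one survives a small fixed decrease in $p$. The latter is a one-parameter counterpart of the stability condition of Bilu and Linial [25].

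**Corollary 2.** *Fix $k$ and a rational $\delta\in(0,1/4]$. For rankings with at most $k$ buckets, the following can be computed in polynomial time.*

1. *The optimal value as a function of $p\in[\delta,1/2-\delta]$, with an optimal ranking for each linear piece.*
2. *A ranking that is optimal at $p=1/2-\delta$ and whose Kemeny cost is at most $1/(1-2\delta)$ times the minimum. This ranking is a Kemeny optimum whenever some ranking is optimal at both $p=1/2-\delta$ and $p=1/2$.*

**Proof.** The optimal value is concave in $p$, and its slopes are integers between $0$ and $mn^2$. It thus has at most $mn^2+1$ pieces. The method of Eisner and Severance [26] solves the problem at the endpoints and then, recursively, at intersections of the cost lines found. It makes a number of calls linear in the number of pieces. Each call uses a penalty of polynomial encoding length with $\theta\ge2\delta$, so Theorem 3 proves part 1.

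For part 2, list all optima at $p=1/2-\delta$ and return one of least Kemeny cost. The ratio follows from $2pK^{(1/2)}\le K^{(p)}\le K^{(1/2)}$. The last assertion holds because the list is complete. □

## 6. Conclusion and future research

This paper classifies the complexity of RANK-AGG($p$) for every fixed rational penalty in $(0,1]$, both with a fixed bound on the number of buckets and without one. For three or more buckets, the penalty that defines Kemeny aggregation is exactly the point at which the bounded problem becomes NP-hard. Below it, all optimal rankings can be listed in polynomial time, whatever majority cycles the inputs contain. The choice of $p$ therefore affects both the consensus and whether it can be computed efficiently.

The results are theoretical. The constants in Algorithm 1 are far too large for direct use, and no experiments are reported. It would be useful to know whether Lemma 1 can strengthen branch and bound or integer programming methods.

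Three theoretical questions also remain. The first is to close the logarithmic gap between Theorems 3 and 4. The second is to determine the exponent for $p<39/80$, and in particular whether it must grow as $p\to0$ when the inputs contain ties. The third is to classify the problem for a fixed number of judges, since the reductions given here use polynomially many.

## References

[1] Zwicker WS. Cycles and intractability in a large class of aggregation rules. J Artif Intell Res 2018;61:407–31.

[2] D'Ambrosio A, Iorio C, Staiano M, Siciliano R. Median constrained bucket order rank aggregation. Comput Stat 2019;34(2):787–802.

[3] Aledo JA, Domínguez C, Jaime-Alcántara JD, Landete M. An optimization-based approach to ranking aggregation with weak order outputs. arXiv:2511.19345; 2025.

[4] Kemeny JG, Snell JL. Preference ranking: an axiomatic approach. In: Mathematical models in the social sciences; 1962. p. 9–23.

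[5] Bartholdi J, Tovey CA, Trick MA. Voting schemes for which it can be difficult to tell who won the election. Soc Choice Welfare 1989;6(2):157–65.

[6] Peters D. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540; 2026.

[7] Madarasi P. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588; 2026.

[8] Fagin R, Kumar R, Mahdian M, Sivakumar D, Vee E. Comparing partial rankings. SIAM J Discrete Math 2006;20(3):628–48.

[9] Akbari S, Escobedo AR. Beyond Kemeny rank aggregation: a parameterizable-penalty framework for robust ranking aggregation with ties. Omega 2023;119:102893.

[10] Romano M, Coraggio L, Conversano C, D'Ambrosio A. Kemeny median rankings with ties under constraints on the buckets. arXiv:2611.28925; 2026.

[11] Arora S, Karger D, Karpinski M. Polynomial time approximation schemes for dense instances of NP-hard problems. J Comput Syst Sci 1999;58(1):193–210.

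[12] Kenyon-Mathieu C, Schudy W. How to rank with few errors. In: Proceedings of STOC; 2007. p. 95–103.

[13] Karpinski M, Schudy W. Linear time approximation schemes for the Gale-Berlekamp game and related minimization problems. In: Proceedings of STOC; 2009. p. 313–22.

[14] Müller M, Wyart M. Marginal stability in structural, spin, and electron glasses. Annu Rev Condens Matter Phys 2015;6:177–200.

[15] Raghavendra P, Tan N. Approximating CSPs with global cardinality constraints using SDP hierarchies. In: Proceedings of SODA; 2012. p. 373–87.

[16] Eldan R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab Theory Relat Fields 2020;176:737–55.

[17] Anari N, Liu K, Oveis Gharan S. Spectral independence in high-dimensional expanders and applications to the hardcore model. In: Proceedings of FOCS; 2020. p. 1319–30.

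[18] Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? J Comput Syst Sci 2001;63(4):512–30.

[19] Chen J, Huang X, Kanj IA, Xia G. Strong computational lower bounds via parameterized complexity. J Comput Syst Sci 2006;72(8):1346–67.

[20] Chor B, Goldreich O. On the power of two-point based sampling. J Complexity 1989;5(1):96–106.

[21] Dahlhaus E, Johnson DS, Papadimitriou CH, Seymour PD, Yannakakis M. The complexity of multiterminal cuts. SIAM J Comput 1994;23(4):864–94.

[22] McGarvey DC. A theorem on the construction of voting paradoxes. Econometrica 1953;21(4):608–10.

[23] Kolmogorov V, Zabih R. What energy functions can be minimized via graph cuts? IEEE Trans Pattern Anal Mach Intell 2004;26(2):147–59.

[24] Garey MR, Johnson DS, Stockmeyer L. Some simplified NP-complete graph problems. Theor Comput Sci 1976;1(3):237–67.

[25] Bilu Y, Linial N. Are stable instances easy? Combin Probab Comput 2012;21(5):643–60.

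[26] Eisner MJ, Severance DG. Mathematical techniques for efficient record segmentation in large shared databases. J ACM 1976;23(4):619–35.
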